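# Beyond the 1/K Law: Optimal Decoding of a Common Vector from Independent Random Spherical Codebooks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ workers compress the same vector independently and without bias, averaging their messages divides the variance $\omega$ by $K$. With random Voronoi codebooks the server knows more than this average: it knows $K$ cells that contain the vector. We determine what that knowledge is worth.

Consider i.i.d. spherical codebooks of size $M$ in dimension $d$, where $d$ and $M$ tend to infinity at arbitrary relative speeds. We prove that the smallest variance of an unbiased decoder is $(\varphi(K/d)+o(1))\,\omega/K$, uniformly in $K$. The function $\varphi$ solves a scalar equation that does not involve the bit rate. It satisfies $\varphi(0)=1$, $\varphi<1$ elsewhere, and $\alpha\varphi(\alpha)\to c\approx0.61$ as $\alpha\to\infty$. Averaging is therefore asymptotically optimal if and only if $K=o(d)$.

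For $K$ proportional to $d$, we also compute the limiting Bayes error when the workers hold independent Gaussian perturbations of one Gaussian vector, with relative variance proportional to $\omega/d$.

## 1 Introduction

We study a server that receives $K$ descriptions of a unit vector $u\in\mathbb R^d$. Worker $k$ owns a random codebook $\mathcal C_k=(c_{k,1},\dots,c_{k,M})$ of unit vectors, which the server regenerates from a seed. The worker transmits

$$I_k=\operatorname{argmax}_{i\in[M]}\langle c_{k,i},u\rangle. \tag{1}$$

This is the spherical version of the `StoVoQ` compressor [1, App. D.1]. The authors of [1] use the common-vector problem to explain why codebooks should be random and independent. A rescaled codeword is unbiased with some variance $\omega$, so the average of $K$ of them has variance $\omega/K$. That quotient drives their convergence rates. Their experiments also show that the benefit of many workers depends on the consensus between the gradients [1, App. E.2.2].

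This leaves open whether $\omega/K$ is a limit of the messages or only of the averaging step. If each rescaled codeword were $u$ plus independent Gaussian noise, no unbiased decoder could improve on the average. We show that this prediction holds for $K=o(d)$ and fails when $K$ is of order $d$, and we compute the true value. All results are limits as $d,M\to\infty$.

1. **Optimal variance.** The best unbiased decoder has variance $(\varphi(K/d)+o(1))\,\omega/K$ (Theorem 1). The same function $\varphi$ applies to polynomial, exponential and larger codebooks.
2. **From $1/K$ to $1/K^2$.** When $K/d$ is a large constant, this variance is close to $0.61\,\omega d/K^2$. The workers and their messages are unchanged.
3. **Redundancy.** Once $\alpha d$ indices are known, the next one has bounded conditional entropy, although it occupies $\log_2M$ bits (Corollary 1).
4. **Partial consensus.** Under Gaussian disagreement of relative variance $\nu\omega/d$, and with $K/d\to\alpha\in(0,\infty)$, we obtain the limiting Bayes error for every $\alpha$ and $\nu$ (Theorem 2).

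Section 2 treats a common vector and Section 3 treats partial consensus. The proofs are in Appendix A.

## 2 `JoVoD` decoder

### 2.1 What averaging leaves unused

**A1 (Spherical codebooks).** *The codewords $c_{k,i}$ are independent and uniform on the unit sphere $S_{d-1}$, and independent of the inputs.*

Write $\mathcal C=(\mathcal C_k)_k$ and $A=(I_1,\dots,I_K)$. Put

$$\bar t=\mathbb E\max_{i\in[M]}\langle c_{1,i},u\rangle,\qquad \omega=\bar t^{\,-2}-1. \tag{2}$$

By rotation invariance, $c_{k,I_k}/\bar t$ has mean $u$ and variance $\omega$. For orientation, $\omega\to1/(4^R-1)$ at $R$ bits per coordinate, and $\omega\sim d/(2\log M)$ when $\log M=o(d)$.

A decoder is a function $\hat u(A,\mathcal C)$ with values in $\mathbb R^d$. Define

$$\omega_K=\inf\Big\{\sup_{u\in S_{d-1}}\mathbb E\|\hat u-u\|^2:\ \mathbb E\hat u=u\text{ for all }u\in S_{d-1}\Big\}. \tag{3}$$

Averaging gives $\omega_K\le\omega/K$.

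There is a heuristic reason to expect better. The winning score $\langle c_{k,I_k},u\rangle$ is very concentrated, so each message also provides an approximate linear equation for $u$. Such equations matter once their number is comparable to $d$. With still more workers, the facets of the cells become the main source of information.

### 2.2 `JoVoD` definitions and main properties

**(a) Joint Voronoi decoding.**

> **Algorithm 1:** `JoVoD`
>
> **Input:** indices $A$ and the seeds of the codebooks.
> 1. Form the intersection $V\subset S_{d-1}$ of the $K$ reported Voronoi cells.
> 2. Compute the barycentre $m$ of the uniform measure on $V$.
> 3. **Output** $m/r$, where $r=\mathbb E\|m\|^2$ depends only on $(d,M,K)$.

**Proposition 1.** *Assume A1. Algorithm 1 attains the infimum in (3), and $\omega_K=1/r-1$.*

The difficulty is to evaluate $r$.

**(b) A scalar limit experiment.** Let $a_1>a_2>\cdots$ be a Poisson process on $\mathbb R$ with intensity $e^{-a}\,da$. Let $g_1,g_2,\dots$ be independent standard Gaussians. For $v\ge0$, the points $a_i+\sqrt v\,g_i$ form a Poisson process with intensity $e^{v/2-a}\,da$, so they have a unique largest element. Define

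$$\Psi(v)=H\Big(\operatorname{argmax}_i\,(a_i+\sqrt v\,g_i)\ \Big|\ (a_i)_{i\ge1}\Big), \tag{4}$$

where $H$ is Shannon entropy in nats. With $\Phi$ the standard normal distribution function, set

$$\kappa=-\int_{\mathbb R}\Phi(z)\log\Phi(z)\,dz\approx0.903 .$$

**Proposition 2.** *The function $\Psi$ is finite and continuous on $[0,\infty)$, and $C^1$ on $(0,\infty)$. The function $J=2\Psi'$ is nonincreasing and larger than $1$. For each $\nu\ge0$, the map $v\mapsto vJ(v+\nu)$ increases strictly from $0$ to $\infty$. Moreover,*

$$J(v)\sim\kappa\sqrt{2/v}\quad(v\to0),\qquad J(v)-1\asymp1/v\quad(v\to\infty).$$

For $\alpha>0$ and $\nu\ge0$, let $D_\star(\alpha,\nu)$ be the unique positive solution of

$$\alpha\,D\,J(D+\nu)=1. \tag{5}$$

Set $\varphi(\alpha,\nu)=\alpha D_\star(\alpha,\nu)$, $\varphi(\alpha)=\varphi(\alpha,0)$ and $\varphi(0)=1$.

**(c) The variance law.**

**Theorem 1.** *Assume A1. As $d\to\infty$ and $M\to\infty$, at arbitrary relative speeds,*

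$$\sup_{K\ge1}\Big|\frac{K\omega_K}{\omega}-\varphi(K/d)\Big|\longrightarrow0 .$$

*The function $\varphi$ is continuous and nonincreasing, with $\varphi(\alpha)<1$ for $\alpha>0$. It satisfies*

$$1-\varphi(\alpha)\asymp\alpha\quad(\alpha\to0),\qquad \varphi(\alpha)\sim\frac1{2\kappa^2\alpha}\quad(\alpha\to\infty).$$

*In particular, $K\omega_K/\omega\to1$ if and only if $K/d\to0$.*

The codebook size enters only through $\omega$. The number of workers at which averaging stops being optimal is set by the dimension alone.

**(d) Redundancy of the messages.**

**Corollary 1.** *Assume A1, and let $u$ be uniform on $S_{d-1}$. If $d,M\to\infty$ and $K/d\to\alpha\in(0,\infty)$, then*

$$H(I_{K+1}\mid I_1,\dots,I_K,\mathcal C_1,\dots,\mathcal C_{K+1})\longrightarrow\Psi(D_\star(\alpha,0)).$$

### 2.3 Related works

**Random codebooks.** Unbiased vector quantizers and their averages are studied in [1, 2, 3]. Pronzato and Zhigljavsky [4] compute and optimize the distortion of one random codebook. Kipnis and Reeves [5] couple the error of a random spherical code to Gaussian noise, which transfers risk bounds for Lipschitz estimators. Lemma 7 below is in that spirit. In the Gaussian CEO problem [6], the block length tends to infinity before the number of workers does, which corresponds to $\alpha=0$.

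**Consistent reconstruction.** For scalar quantization, it is classical that intersecting the cells can improve a $1/K$ error to $1/K^2$ [7, 8, 9]. There each message is a slab or a half-space. Here it is a polytope defined by $M-1$ dependent inequalities.

**Generalized linear models.** For $M=2$, model (1) is the teacher–student perceptron [10]. Barbier et al. [11] proved the formula for its Bayes error. Extensions to a fixed number of linear forms per observation appear in [12, 13]. These are the closest exact results. In our setting the number of linear forms diverges, possibly exponentially in $d$, and the error must be resolved on the vanishing scale $\omega/d$. To our knowledge, no earlier result covers this regime.

**Coordinated compressors.** One can also improve on $1/K$ for similar inputs by changing the encoders [14, 15]. We keep the independent encoders of [1].

**Methods.** The limit experiment (4) belongs to the extreme value theory of Brown–Resnick and Hüsler–Reiss [16, 17]. We identify a limiting entropy through a Hamilton–Jacobi equation, following Mourrat [18]. The use of log-concavity to obtain concentration follows [19, 20].

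## 3 Workers in partial consensus

We now let the workers hold noisy versions of one gradient.

**A2 (Gaussian disagreement).** *Let $X,\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,\mathrm I_d)$ vectors, and fix $\nu\ge0$. Worker $k$ applies (1) to the direction of*

$$W_k=X+\tau\xi_k,\qquad \tau^2=\nu\omega/d .$$

*The server also knows $N$, the norm $\|X\|$ rounded to the nearest multiple of $\sqrt{\omega/d}$.*

The number $N$ plays the role of the high-resolution norm transmitted in [1]. The averaging decoder and the smallest error of any decoder are

$$\bar X_K=\frac{N}{K\bar t}\sum_{k=1}^Kc_{k,I_k},\qquad \mathcal E_K=\mathbb E\big\|X-\mathbb E[X\mid A,\mathcal C,N]\big\|^2 .$$

**Theorem 2.** *Assume A1–A2. If $d,M\to\infty$ and $K/d\to\alpha\in(0,\infty)$, then*

$$\frac{\mathcal E_K}{\omega}\longrightarrow D_\star(\alpha,\nu),\qquad \frac{\mathbb E\|\bar X_K-X\|^2}{\omega}\longrightarrow\frac1\alpha .$$

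**When joint decoding helps.** The ratio of these two limits is $\varphi(\alpha,\nu)=1/J(D_\star+\nu)$. Proposition 2 gives $J(v)-1\le C/v$ for all $v>0$, hence

$$0<1-\varphi(\alpha,\nu)\le C\min(\alpha,1/\nu),\qquad \lim_{\alpha\to\infty}\varphi(\alpha,\nu)=1/J(\nu)\quad(\nu>0).$$

In this model, a substantial gain needs at least of order $d$ workers, together with a relative disagreement at most of order $\omega/d$. For small $\nu$, the largest gain over all $\alpha$ is a factor of about $\kappa\sqrt{2/\nu}$.

## 4 Scope of the results

We treat spherical codebooks and do not prove the analogous statements for the Gaussian codebooks of [1]. The results are asymptotic and come with no rate of convergence. The $1/K^2$ law is an iterated limit, with $d,M\to\infty$ first and $K/d\to\infty$ second. When $K/d$ diverges together with $d$, Theorem 1 gives only $\omega_K=o(\omega/K)$. We do not analyse the computational cost of the barycentre, and we make no claim about unrelated inputs.

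## References

[1] Anonymous. DoStoVoQ: Doubly stochastic Voronoi vector quantization SGD for federated learning. Submitted to NeurIPS, 2021.

[2] V. Gandikota, D. Kane, R. K. Maity, A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. *AISTATS*, 2021.

[3] H. Zhu, A. Ghosh, A. Mazumdar. Optimal compression of unit norm vectors in the high distortion regime. arXiv:2307.07941.

[4] L. Pronzato, A. Zhigljavsky. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.

[5] A. Kipnis, G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. *IEEE Trans. Inf. Theory*, 2021.

[6] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Trans. Inf. Theory*, 1998.

[7] N. T. Thao, M. Vetterli. Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates. *IEEE Trans. Signal Process.*, 1994.

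[8] S. Rangan, V. K. Goyal. Recursive consistent estimation with bounded noise. *IEEE Trans. Inf. Theory*, 2001.

[9] A. M. Powell, J. T. Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. *Found. Comput. Math.*, 2016.

[10] M. Opper, D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*, 1991.

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[12] B. Aubin et al. The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.

[13] E. Cornacchia et al. Learning curves for the multi-class teacher–student perceptron. *Mach. Learn.: Sci. Technol.*, 2023.

[14] A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. *ICML*, 2022.

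[15] H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950.

[16] B. M. Brown, S. I. Resnick. Extreme values of independent stochastic processes. *J. Appl. Probab.*, 1977.

[17] J. Hüsler, R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.*, 1989.

[18] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue*, 2021.

[19] M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.*, 2003.

[20] J. Barbier, D. Panchenko, M. Sáenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Inf. Inference*, 2022.

[21] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[22] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

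[23] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[24] M. Payaró, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

[25] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[26] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

## A Proofs

### A.1 Notations and standard tools

Limits are taken along an arbitrary sequence with $d,M\to\infty$. Constants $C$ may depend on fixed parameters such as $\alpha,\nu,\lambda$, but not on $d$ or $M$, which are assumed large. We write $\bar\Phi=1-\Phi$, $\rho=\|X\|$ and $U=X/\rho$.

A measure has Poincaré constant at most $P$ if $\operatorname{Var}f\le P\,\mathbb E\|\nabla f\|^2$ for all locally Lipschitz $f$. We use the following facts.

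* **(T1)** Convolution preserves log-concavity. A density proportional to $e^{-\Lambda\|x\|^2/2}$ times a log-concave function has Poincaré constant at most $1/\Lambda$ [21].
* **(T2)** Poincaré constants are subadditive under convolution. Under Poincaré constant $P$, the covariance is at most $P\,\mathrm I_d$, and every $1$-Lipschitz $f$ satisfies $\|f-\mathbb Ef\|_{L^8}\le C\sqrt P$ [22].
* **(T3)** A tight family of log-concave laws on $\mathbb R$ has bounded moments of every order [23].
* **(T4)** Let $X$ have all moments and $Y=X+Z/\sqrt\Lambda$, with $Z$ an independent standard Gaussian. Then $\frac{d}{d\Lambda}\mathbb E\operatorname{tr}\operatorname{Cov}(X|Y)=-\mathbb E\operatorname{tr}[\operatorname{Cov}(X|Y)^2]$ [24].
* **(T5)** If $S$ is a function of independent variables and $S^{(k)}$ does not depend on the $k$-th one, then $\operatorname{Var}S\le\sum_k\mathbb E(S-S^{(k)})^2$ (Efron–Stein, [25]).

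We first compute the entropy of one new index. We then add an artificial Gaussian observation and solve the resulting problem. Finally we show that averaging a small fraction of the messages simulates that observation.

### A.2 One random codebook

Let $f(s)\propto(1-s^2)^{(d-3)/2}$ be the density of a score $\langle c_{1,1},e\rangle$, where $e$ is a unit vector. Put $q(s)=\int_s^1f$. Define $t$ by $q(t)=1/M$, and set $\beta=f(t)/q(t)$.

**Lemma 1.**

*(i) $Mq(t+a/\beta)\le e^{-a}$ for all $a\in\mathbb R$.*

*(ii) For fixed $j$, the $j$ largest values of $\beta(\langle c_{1,i},e\rangle-t)$ converge in law to $(a_1,\dots,a_j)$. The largest has bounded second moment.*

*(iii) $\beta t\to\infty$, $\beta(1-t)\to\infty$, $\bar t=t+O(1/\beta)$, $\beta t\sim d/\omega$ and $\beta^2(1-t^2)\sim d^2/\omega$. In particular, $\omega/d\to0$.*

*Proof.* The functions $f$ and $q$ are log-concave, and (i) is the tangent bound for $\log q$ at $t$.

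For $0<s<1$, integration by parts gives

$$\int_s^1(1-x^2)^{\frac{d-3}2}dx=\frac{(1-s^2)^{\frac{d-1}2}}{(d-1)s}-\int_s^1\frac{(1-x^2)^{\frac{d-1}2}}{(d-1)x^2}\,dx .$$

The last integral is at most the left side divided by $(d-1)s^2$. Therefore

$$\frac{(d-1)s}{1-s^2}\le\frac{f(s)}{q(s)}\le\frac{(d-1)s}{1-s^2}\Big(1+\frac1{(d-1)s^2}\Big). \tag{6}$$

A score multiplied by $\sqrt d$ converges to a standard Gaussian, so $q(t)\to0$ forces $t\sqrt d\to\infty$. Hence $\beta\sim dt/(1-t^2)$, and both $\beta t$ and $\beta(1-t)$ diverge.

For bounded $a$, the point $s=t+a/\beta$ thus satisfies $s\sim t$ and $1-s\sim1-t$. By (6), $f(s)/q(s)\sim\beta$, and integrating gives $Mq(t+a/\beta)\to e^{-a}$. This yields the convergence in (ii) by Poisson approximation. The largest score has the log-concave density $Mf(1-q)^{M-1}$, so (T3) bounds its rescaled moments.

In particular $\bar t=t+O(1/\beta)$. It follows that $\omega\sim(1-t^2)/t^2$, which completes (iii). □

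For unit vectors $u,e$, let $c(u)$ be the codeword selected by $u$. Let $R(u|e)$ be its rank when the codewords are sorted by decreasing $\langle\cdot,e\rangle$. Put $\delta(u,e)=(d/\omega)\|u-e\|^2$.

**Lemma 2.**

*(i) $\mathbb E\,\beta^2(\langle c(u),e\rangle-t)^2+\mathbb E\log^2R(u|e)\le C(1+\delta(u,e)^2)$.*

*(ii) Fix $n$. Suppose that unit vectors $e,u^0,\dots,u^n$ satisfy $(d/\omega)\langle u^l-e,u^{l'}-e\rangle\to Q_{ll'}$. Then $(R(u^l|e))_l$ converges in law to $(\operatorname{argmax}_i(a_i+g_i^l))_l$, where the vectors $(g_i^l)_l$ are i.i.d. $\mathcal N(0,Q)$ and independent of $(a_i)$.*

*Proof.* (i) Write $c(u)=Tu+\sqrt{1-T^2}\,w$. Here $T$ is the largest score, and $w$ is an independent uniform unit vector of $u^\perp$. Then

$$\langle c(u),e\rangle-t=(T-t)-\tfrac12T\|u-e\|^2+\sqrt{1-T^2}\,\langle w,e\rangle .$$

We have $\mathbb E\langle w,e\rangle^2\le\|u-e\|^2/(d-1)$. Lemma 1 gives $\mathbb ET^2\le Ct^2$ and $\mathbb E(1-T^2)\le C(1-t^2)$. After multiplication by $\beta$, the three terms therefore have second moments at most $C$, $C\delta^2$ and $C\delta$.

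By Lemma 1(i), the expected number of codewords with $\langle c,e\rangle\ge t-s/\beta$ is at most $e^s$. Markov's inequality gives

$$\mathbb P(\log R(u|e)>2s)\le\mathbb P\big(\beta(t-\langle c(u),e\rangle)>s\big)+e^{-s}.$$

Integrating against $s\,ds$ proves (i).

(ii) Sort the codewords by their score against $e$, and write $c_i=T_ie+\sqrt{1-T_i^2}\,w_i$. The $w_i$ are i.i.d. uniform unit vectors of $e^\perp$, independent of the scores. Since $\omega/d\to0$, we have $\langle u^l,e\rangle\to1$. The winner for $u^l$ then maximizes

$$\beta(T_i-t)+\frac{\beta\sqrt{1-T_i^2}}{\langle u^l,e\rangle}\,\langle w_i,u^l-e\rangle .$$

For fixed $i$, Lemma 1 shows that the second term is $(1+o_P(1))\langle\sqrt d\,w_i,\sqrt{d/\omega}\,(u^l-e)\rangle$. The component of $u^l-e$ along $e$ is $-\|u^l-e\|^2/2$, which is negligible on this scale.

For fixed $j$, the displayed quantities with $i\le j$ thus converge jointly to $a_i+g_i^l$. These limits have no ties almost surely. By (i), each winner has rank at most $j$ except with probability $C/\log^2j$. Let $j\to\infty$. □

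**Lemma 3 (Entropy of a new index).** *Let $W\sim\mathcal N(0,\sigma_d^2\mathrm I_d)$ with $\sigma_d\to1$, and let $\mathcal D$ be a σ-field. Suppose that the law of $W$ given $\mathcal D$ has Poincaré constant at most $B\omega/d$. Quantize the direction of $W$ with a codebook independent of $(W,\mathcal D)$. Let $p$ be the conditional probability, given $\mathcal D$ and the codebook, of the index that occurs.*

*Then $\mathbb E\log^2p\le C(B)$. If moreover $\operatorname{tr}\operatorname{Cov}(W|\mathcal D)/\omega\to v$ in probability, then $\mathbb E[-\log p]\to\Psi(v)$.*

*Proof.* Let $m=\mathbb E[W|\mathcal D]$ and $e=m/\|m\|$, with $e$ arbitrary if $m=0$. Let $W^0=W,W^1,\dots$ be conditionally i.i.d. given $\mathcal D$, and independent of the codebook. Put $y^l=W^l-m$ and $u^l=W^l/\|W^l\|$.

We have $\|u^l-e\|\le2\|y^l\|/\|W^l\|$. By (T2), $\mathbb E\|y^l\|^8\le C\omega^4$, while $\mathbb E\|W\|^{-8}\le Cd^{-4}$. Hence $\mathbb E\,\delta(u^l,e)^2\le C$. By Lemma 2(i), the rank $R=R(u^0|e)$ satisfies $\mathbb E\log^2R\le C$.

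The ordering of the codewords is determined by $\mathcal D$ and the codebook. Summing over ranks gives $\mathbb P(pR^2\le e^{-s})\le e^{-s}\sum_jj^{-2}$. Together these bounds prove the first claim.

By the Poincaré inequality, each of

$$\mathbb E[\langle y^l,e\rangle^2|\mathcal D]/\omega,\qquad \mathbb E[\langle y^l,y^{l'}\rangle^2|\mathcal D]/\omega^2\ \ (l\ne l'),\qquad \operatorname{Var}(\|y^l\|^2|\mathcal D)/\omega^2$$

is $O(1/d)$. The projection of $u^l-e$ on $e^\perp$ equals that of $y^l/\|W^l\|$, and $\|W^l\|^2/d\to1$ in probability. The component along $e$ is negligible as before. The hypothesis of Lemma 2(ii) therefore holds in probability, with $Q=v\,\mathrm I$.

The moment $\mathbb Ep^n$ is the probability that $W^0,\dots,W^n$ select the same codeword. By Lemma 2(ii), it converges to the corresponding moment in experiment (4). As $p\in[0,1]$, it follows that $p$ converges in law. The first claim makes $\log p$ uniformly integrable, which concludes the proof. □

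Apply Lemma 3 to Gaussian conditional laws with covariance $(v_d\omega/d)\mathrm I_d$. The entropies converge to $\Psi(v)$ whenever $v_d\to v$. Thus $\Psi$ is finite, and a diagonal argument shows that it is continuous on $[0,\infty)$.

### A.3 Asymptotics of $\Psi$

**Lemma 4.** *As $v\to0$, $\Psi(v)\sim\kappa\sqrt{2v}$. As $v\to\infty$, $\Psi(v)=\frac v2+\frac12\log v+O(1)$.*

*Proof.* Put $\sigma=\sqrt v$, $\eta(x)=-x\log x$ and $\Gamma=\max_i(a_i+\sigma g_i)$. The variable $\Gamma-v/2$ is standard Gumbel, so $\mathbb Ee^{-\Gamma}=e^{-v/2}$. An additional point at $a$ would win with conditional probability

$$p(a)=\mathbb E\big[\bar\Phi((\Gamma-a)/\sigma)\mid(a_i)\big].$$

The Mecke formula for Poisson processes gives

$$\Psi(v)=\int e^{-a}\,\mathbb E\,\eta(p(a))\,da. \tag{7}$$

*Upper bound for large $v$.* The function $\pi(a)=e^{-a}\mathbb Ep(a)$ is the density of the winner's unperturbed position $a_*$. Jensen's inequality in (7) gives $\Psi(v)\le-\int\pi\log\pi-\mathbb Ea_*$.

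The pairs $(a_i+\sigma g_i,g_i)$ have intensity $e^{v/2-b}\,db\otimes\mathcal N(\sigma,1)$. Hence $a_*+v/2$ is the sum of a standard Gumbel variable and an independent $\mathcal N(0,v)$ variable. The Gaussian bound on differential entropy gives $\Psi(v)\le\frac v2+\frac12\log v+O(1)$.

*Lower bound for large $v$.* Apply conditional Jensen in (7) and substitute $a=\Gamma-\sigma z$. This gives

$$\Psi(v)\ge\int\sigma e^{\sigma z-v/2}\,\bar\Phi(z)\,\big(-\log\bar\Phi(z)\big)\,dz .$$

The weight $\sigma e^{\sigma z-v/2}\bar\Phi(z)$ is a probability density with mean $\sigma-1/\sigma$. Since $-\log\bar\Phi$ is convex,

$$\Psi(v)\ge-\log\bar\Phi(\sigma-1/\sigma)=\tfrac v2+\tfrac12\log v+O(1).$$

*Small $v$.* Substituting $a=a_1+\sigma z$ in (7) gives

$$\Psi(v)/\sigma=\mathbb E\int e^{-a_1-\sigma z}\,\eta(p(a_1+\sigma z))\,dz .$$

As $\sigma\to0$, we have $p(a_1+\sigma z)\to\Phi(z/\sqrt2)$. We dominate the integrand for $\sigma\le1$.

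For $z<0$, use $\eta(p)\le\sqrt p\le\Phi(z/\sqrt2)^{1/2}$. For $z>0$, a union bound gives

$$\eta(p)\le1-p\le Ce^{-2z}\sum_je^{-2(a_1-a_j)}.$$

The points $e^{-a_j}$ form a unit-rate Poisson process, so $\mathbb E[e^{-a_1}\sum_je^{-2(a_1-a_j)}]=3$ and $\mathbb Ee^{-a_1}=1$. Dominated convergence yields $\Psi(v)/\sigma\to\sqrt2\,\kappa$. □

### A.4 A Gaussian side observation, and proof of Proposition 2

Assume A1–A2. For $\lambda>0$, put $\Lambda=\lambda d/\omega$, which tends to infinity. Let

$$Y=X+Z/\sqrt\Lambda,$$

where $Z$ is an independent standard Gaussian. Let $\mu$ be the density of $X$ given $(A,\mathcal C,Y)$, with mean $m$ and covariance $\Sigma$. The norm $N$ is not used in this subsection.

The likelihood of an index is the indicator of a convex cone, convolved with a Gaussian if $\tau>0$. By (T1), $\mu$ has Poincaré constant at most $1/\Lambda$. By (T2), Lemma 3 applies to $W_k$ given $Y$ and the data of any other workers, with $B=1/\lambda+\nu$. It also applies to $W_k$ given $X$.

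Define

$$F=-\log\mu(X),\qquad h_d(K,\lambda)=\frac{\mathbb EF}d-\frac12\log\frac{2\pi e\,\omega}d,\qquad D_d(K,\lambda)=\frac{\mathbb E\operatorname{tr}\Sigma}\omega .$$

Regard $F$ as a function of $s=\sqrt\Lambda$, with $X,Z,A,\mathcal C$ fixed. Writing $y=x-X$, we have

$$F=\log\int w(x)\,e^{s\langle Z,y\rangle-s^2\|y\|^2/2}\,dx$$

for a weight $w$ that does not depend on $s$. Hence

$$F'=\int(\langle Z,y\rangle-s\|y\|^2)\,d\mu,\qquad F''=\operatorname{Var}_\mu(\langle Z,y\rangle-s\|y\|^2)-\int\|y\|^2d\mu .$$

Given the observations, $X$ has density $\mu$ and $Z=s(Y-X)$. Also $\mathbb E\int\|y\|^2d\mu=2\mathbb E\operatorname{tr}\Sigma\le2d/s^2$. Bounding the variance by the Poincaré inequality, we obtain

$$\mathbb E[F'\mid A,\mathcal C,Y]=-s\operatorname{tr}\Sigma,\qquad \mathbb E|F''|\le20d/s^2. \tag{8}$$

The first identity gives $\partial_\lambda h_d=-D_d/2$, which is the I-MMSE relation [26].

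Let $\chi\in(0,1]$ be a uniformly chosen eigenvalue of $\Lambda\Sigma$. By (T4), applied conditionally on $(A,\mathcal C)$, and by the Gaussian bound on entropy,

$$D_d=\frac{\mathbb E\chi}\lambda,\qquad \partial_\lambda D_d=-\frac{\mathbb E\chi^2}{\lambda^2},\qquad h_d\le\frac12\mathbb E\log\frac\chi\lambda\le\frac12\log D_d. \tag{9}$$

**Lemma 5.** *For fixed $\lambda>0$ and $K=O(d)$, we have $\mathbb E|\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\Sigma|=o(\omega)$.*

*Proof.* **1. Decomposition.** Write $X=aY+bG$, where $a=\Lambda/(1+\Lambda)$, $b=(1+\Lambda)^{-1/2}$, and $G$ is standard Gaussian and independent of $Y$. By Bayes' formula,

$$F=\text{const}+\|G\|^2/2+S_X-S,$$

where $S=-\log\mathbb P(A|Y,\mathcal C)$ and $S_X=-\log\mathbb P(A|X,\mathcal C)$ are evaluated at the realized $A$. We first show that $\mathbb E|S-\mathbb ES|=o(d)$.

Write $Y=r_1e$ and $G=r_2e+r_3e'$ with $r_1,r_3\ge0$. The orthonormal pair $(e,e')$ is uniform and independent of $\mathbf r=(r_1,r_2,r_3)$. By rotation invariance, $\mathbb E[S|Y,G]$ is a function $\bar S(\mathbf r)$.

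The workers are independent given $(Y,G)$. Deleting worker $k$ changes $S$ by $-\log\mathbb P(I_k|(I_j)_{j\ne k},Y,\mathcal C)$. By (T5) and Lemma 3,

$$\mathbb E(S-\bar S(\mathbf r))^2\le CK. \tag{10}$$

**2. Resampling $\mathbf r$.** Replace $\mathbf r$ by an independent copy $\tilde{\mathbf r}$, keeping $e$, $e'$, the noises $\xi_k$ and the codebooks. Mark the resulting variables with a tilde.

Write $W_k=ne+z$ with $z\perp e$. Both $n/\sqrt d$ and $\tilde n/\sqrt d$ tend to $1$ in probability. Moreover $\|z\|^2=O_P(\omega)$ and

$$\|z-\tilde z\|^2=b^2(r_3-\tilde r_3)^2=O_P(\omega/d).$$

Thus $\|z/n-\tilde z/\tilde n\|^2=o_P(\omega/d)$. The same bound holds for the squared distance between the directions of $W_k$ and $\tilde W_k$. Lemma 2(ii) with $Q=0$ shows that $\varepsilon:=\mathbb P(I_k\ne\tilde I_k)\to0$.

Let $\mathcal G=\sigma(Y,\tilde Y,\mathcal C)$. Since $\tilde r_1$ is independent of $(A,Y,\mathcal C)$, we have $S=-\log\mathbb P(A|\mathcal G)$. Likewise $\tilde S=-\log\mathbb P(\tilde A|\mathcal G)$. It follows that $S-\tilde S\le-\log\mathbb P(A|\tilde A,\mathcal G)$. By symmetry,

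$$\mathbb E|S-\tilde S|\le2\sum_kH(I_k\mid\tilde I_k,\mathcal G).$$

To bound a summand, predict $I_k$ by placing mass $1-\varepsilon$ on $\tilde I_k$ and spreading mass $\varepsilon$ according to the law of $I_k$ given $\mathcal G$. By Cauchy–Schwarz and Lemma 3, the cross-entropy of this prediction is at most

$$-\log(1-\varepsilon)+\varepsilon\log(1/\varepsilon)+C\sqrt\varepsilon=o(1).$$

Hence $\mathbb E|S-\tilde S|=o(d)$. The variables $\bar S(\mathbf r)$ and $\bar S(\tilde{\mathbf r})$ are i.i.d., so (10) gives $\mathbb E|S-\mathbb ES|=o(d)$.

The same argument with $Y=X$, $a=1$ and $b=0$ treats $S_X$. Therefore $\mathbb E|F-\mathbb EF|=o(d)$ for every fixed $\lambda$.

**3. Differentiation.** Fix $\gamma>0$ and expand $F$ between $s$ and $(1+\gamma)s$. By (8),

$$\gamma s^2\,\mathbb E|\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\Sigma|\le\gamma s\,\mathbb E|F'-\mathbb EF'|\le20\gamma^2d+o(d).$$

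Divide by $\gamma d$, recall that $s^2=\lambda d/\omega$, and let $\gamma\to0$ after $d\to\infty$. □

**Lemma 6.** *If $K/d\to\alpha>0$ and $\lambda>0$, then $D_d(K,\lambda)$ converges to the unique positive solution $D(\alpha,\lambda)$ of*

$$\lambda D+\alpha DJ(D+\nu)=1. \tag{11}$$

*Proof of Lemma 6 and Proposition 2.* **1. A limit equation.** We have $h_d(0,\lambda)=-\frac12\log(\lambda+\omega/d)$. By the symmetry of mutual information,

$$d\,[h_d(K,\lambda)-h_d(K+1,\lambda)]=H(I_{K+1}|A,\mathcal C,Y)-H(I_{K+1}|X,\mathcal C), \tag{12}$$

where $\mathcal C$ includes the new codebook. By Lemma 3, this quantity is bounded, locally uniformly in $\lambda$. By (9), $D_d\le1/\lambda$ and $|\partial_\lambda D_d|\le1/\lambda^2$.

By Arzelà–Ascoli, every subsequence has a further subsequence along which $h_d(\lfloor\alpha d\rfloor,\lambda)$ converges locally uniformly on $[0,\infty)\times(0,\infty)$. The limit $h$ is continuous, and it is convex and $C^1$ in $\lambda$. Put $D=-2\partial_\lambda h$. By convexity, $D$ is jointly continuous and $D_d\to D$ locally uniformly.

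Lemmas 5 and 3 identify the limit of (12). Dominated convergence then gives

$$h(0,\lambda)=-\tfrac12\log\lambda,\qquad \partial_\alpha h=-\Psi(D+\nu)+\Psi(\nu). \tag{13}$$

**2. Solving the equation.** By (9), $0<D\le1/\lambda$. Since $\mathbb E\chi^2\ge(\mathbb E\chi)^2$, the function $1/D-\lambda$ is nondecreasing in $\lambda$. So $D(\alpha,\cdot)$ is a decreasing bijection from $(0,\infty)$ onto some interval $(0,D_0(\alpha))$.

Additional workers cannot increase the error, so $D$ is nonincreasing in $\alpha$. Since $D(0,\lambda)=1/\lambda$, continuity gives $D_0(\alpha)\to\infty$ as $\alpha\to0$.

Fix $\alpha>0$ and $0<v<D_0(\alpha)$. For $\alpha'\in[0,\alpha]$, put

$$h^*(\alpha',v)=\min_{\lambda>0}\{h(\alpha',\lambda)+\lambda v/2\}.$$

The minimizer $\ell(\alpha',v)$ is the unique solution of $D(\alpha',\ell)=v$, and it depends continuously on $(\alpha',v)$. The envelope theorem and (13) give

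$$\partial_{\alpha'}h^*=-\Psi(v+\nu)+\Psi(\nu),\qquad \partial_vh^*=\ell/2 .$$

Integrating the first identity yields

$$h^*(\alpha,v)=\tfrac12(1+\log v)-\alpha\,[\Psi(v+\nu)-\Psi(\nu)].$$

The second identity now shows that $\Psi(\cdot+\nu)$ is $C^1$ on $(0,D_0(\alpha))$, and that $\ell=1/v-\alpha J(v+\nu)$. This is (11).

**3. Properties of $J$.** Run the preceding steps with $\nu=0$. As $D_0(\alpha)\to\infty$ for $\alpha\to0$, the function $\Psi$ is $C^1$ on $(0,\infty)$. The quantity $\alpha J(D)=1/D-\lambda$ is nondecreasing in $\lambda$, so $J$ is nonincreasing. For any $B>1$, it follows that

$$\frac{2[\Psi(Bv)-\Psi(v)]}{(B-1)v}\le J(v)\le\frac{2[\Psi(v)-\Psi(v/B)]}{(1-1/B)v}.$$

Insert Lemma 4. Letting $v\to0$ and then $B\to1$ gives $J(v)\sim\kappa\sqrt{2/v}$. Taking $B$ large and fixed gives $J(v)-1\asymp1/v$ as $v\to\infty$. By monotonicity, $J>1$ everywhere.

It remains to prove that $vJ(v)$ increases strictly. Fix $\alpha>0$ and a compact interval of values of $\lambda$. Put $\vartheta_d=\lambda D_d=\mathbb E\chi$. By (9), we have $\lambda\vartheta_d'=\mathbb E[\chi(1-\chi)]$ and $\mathbb E\log(1/\chi)\le C$ on this interval. For $0<\gamma<1$,

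$$\lambda\vartheta_d'\ge\gamma\big(1-\vartheta_d-\mathbb P(\chi<\gamma)\big)\ge\gamma\Big(1-\vartheta_d-\frac C{\log(1/\gamma)}\Big).$$

The limit of $\vartheta_d$ is $1-\alpha DJ(D)$, which stays away from $1$ on the interval. Choosing $\gamma$ small shows that this limit increases strictly with $\lambda$. Hence $vJ(v)$ increases strictly on $(0,D_0(\alpha))$, and therefore on $(0,\infty)$.

For general $\nu$, write $vJ(v+\nu)=\frac v{v+\nu}\cdot(v+\nu)J(v+\nu)$. This function increases strictly from $0$ to $\infty$, which completes Proposition 2. It also shows that (11) has a unique solution, so all subsequential limits agree. □

By (5) and (11), $D(\alpha,\lambda)\uparrow D_\star(\alpha,\nu)$ as $\lambda\downarrow0$. Moreover $D_\star$ is continuous in $\alpha$.

### A.5 Proof of Theorem 2

**Lemma 7.** *Suppose $L/d\to\lambda>0$, and let $\bar X_L$ be the averaging decoder of $L$ workers. There is a standard Gaussian $Z$, independent of $X$ and the other workers' data jointly, such that*

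$$\mathbb E\|\bar X_L-X-Z/\sqrt\Lambda\|^2=o(\omega).$$

*Proof.* Write $c_{k,I_k}=B_kU+V_k$ with $V_k\perp U$. We have $\delta(W_k/\|W_k\|,U)\le4\nu\|\xi_k\|^2/\rho^2$. Lemmas 1(iii) and 2(i) therefore give

$$\mathbb E[(B_k-\bar t)^2\mid X]\le C\beta^{-2}(1+d^2/\rho^4). \tag{14}$$

We first use $\rho$ in place of $N$. By (14), the error along $U$ has second moment $O(d/(\beta t)^2)=O(\omega^2/d)=o(\omega)$.

Given $X$, the $V_k$ are i.i.d. and rotation invariant in $U^\perp$, with $\|V_k\|^2=1-B_k^2$. Expand $\|\sum_kV_k\|^2$. The sum of the cross terms is conditionally centred, with conditional standard deviation at most $L\sqrt{2/(d-1)}\;\mathbb E[\|V_1\|^2|X]$. The diagonal terms are controlled by (14), because $\beta(1-\bar t^2)\to\infty$. We obtain

$$\mathbb E\Big[\,\Big|\big\|\textstyle\sum_kV_k\big\|^2-L(1-\bar t^2)\Big|\ \Big|\ X\Big]\le o(1)\,L(1-\bar t^2)(1+d/\rho^2).$$

The orthogonal error $E_\perp=\rho\sum_kV_k/(L\bar t)$ thus satisfies $\mathbb E\big|\|E_\perp\|^2-\omega/\lambda\big|=o(\omega)$. Consequently $\mathbb E(\|E_\perp\|-\sqrt{\omega/\lambda})^2=o(\omega)$.

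Given $X$ and the other workers' data, the direction of $E_\perp$ is uniform in $U^\perp$. Set

$$Z=\zeta U+\zeta'E_\perp/\|E_\perp\|,$$

where $\zeta\sim\mathcal N(0,1)$, $\zeta'$ has the chi distribution with $d-1$ degrees of freedom, and both are independent of everything else. This $Z$ has the required law and independence, and it satisfies the required approximation.

The same estimates give $\mathbb E\|\sum_kc_{k,I_k}/(L\bar t)\|^2=O(1)$. Replacing $\rho$ by $N$ therefore adds an error with second moment $O(\omega/d)$. □

Taking $L=K$ in Lemma 7 proves the second limit in Theorem 2.

**Upper bound on $\mathcal E_K$.** Fix $0<\lambda<\alpha$ and reserve $L=\lfloor\lambda d\rfloor$ workers. Let $m(y)$ be the posterior mean of $X$ given the other $K-L$ workers and the side observation $Y=y$. Its Jacobian in $y$ is $\Lambda\Sigma\preceq\mathrm I_d$, so it is $1$-Lipschitz.

The server can compute $m(\bar X_L)$. By Lemma 7, this vector differs from $m(Y)$ by $o(\sqrt\omega)$ in $L^2$. Lemma 6 gives

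$$\limsup\mathcal E_K/\omega\le D(\alpha-\lambda,\lambda)\le D_\star(\alpha-\lambda,\nu).$$

Let $\lambda\to0$.

**Lower bound on $\mathcal E_K$.** Reveal $Y$ to the server, and let $\mu,m,\Sigma$ refer to all $K$ workers. Then

$$\mathcal E_K\ge\mathbb E\operatorname{tr}\Sigma-\mathbb E\big\|\mathbb E[X|A,\mathcal C,Y,N]-m\big\|^2. \tag{15}$$

By (T1), every exponential tilt of $\mu$ has covariance at most $\mathrm I_d/\Lambda$. Hence $\log\int e^{\langle\theta,x-m\rangle}d\mu\le\|\theta\|^2/(2\Lambda)$ for all $\theta$. By the variational formula for relative entropy, a law $\mu'$ with mean $m'$ satisfies $\|m'-m\|^2\le2\,\mathrm{KL}(\mu'\|\mu)/\Lambda$.

The subtracted term in (15) is therefore at most $2H(N|A,\mathcal C,Y)/\Lambda$. Since $\operatorname{Var}_\mu\|x\|\le1/\Lambda$, the integer $N\sqrt{d/\omega}$ has conditional variance at most $2/\lambda+1/2$. Its conditional entropy is thus bounded, and the subtracted term is $O(\omega/d)$.

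We conclude that $\liminf\mathcal E_K/\omega\ge D(\alpha,\lambda)$. Let $\lambda\to0$. □

### A.6 Proofs of Proposition 1, Theorem 1 and Corollary 1

In this subsection $\nu=0$, so $\rho$ is independent of $(U,A,\mathcal C)$.

*Proof of Proposition 1.* The barycentre in Algorithm 1 is $m=\mathbb E[U|A,\mathcal C]$. It is equivariant under simultaneous orthogonal transformations of the input and the codebooks. As in [1, Lemma 2], its mean given $U=u$ is therefore a fixed multiple of $u$. The multiple is $\mathbb E\langle m,U\rangle=r$. Thus $m/r$ is unbiased, with variance $1/r-1$ at every $u$.

Conversely, an unbiased decoder with finite variance satisfies

$$1=\mathbb E\langle\hat u,U\rangle=\mathbb E\langle\hat u,m\rangle\le(r\,\mathbb E\|\hat u\|^2)^{1/2}.$$

Its average variance $\mathbb E\|\hat u\|^2-1$ is then at least $1/r-1$. □

*Proof of Theorem 1.* We have $\varphi(\alpha)=\alpha D_\star=1/J(D_\star)$, and $D_\star$ decreases continuously from $\infty$ to $0$ as $\alpha$ grows. Proposition 2 gives all the stated properties of $\varphi$. In particular, (5) yields $\alpha\kappa\sqrt{2D_\star}\to1$ as $\alpha\to\infty$.

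For the uniform convergence, it suffices to treat sequences with $K/d\to\alpha\in[0,\infty]$, where $\varphi(\infty)=0$.

Suppose $0<\alpha<\infty$. By independence, $\mathbb E[X|A,\mathcal C,N]=\mathbb E[\rho|N]\,m$. Hence

$$\mathcal E_K=d(1-r)+r\,\mathbb E\operatorname{Var}(\rho|N)=d(1-r)+O(\omega/d).$$

Theorem 2 gives $1-r\sim\omega D_\star/d\to0$. Proposition 1 then gives $K\omega_K/\omega\to\alpha D_\star$.

For the endpoints, note that $\omega_K$ is nonincreasing in $K$. Averaging $j$ independent groups also gives $\omega_{jK}\le\omega_K/j$.

If $\alpha=0$, take $j=\lceil\varepsilon d/K\rceil$ to obtain $\liminf K\omega_K/\omega\ge\varphi(\varepsilon)$. Let $\varepsilon\to0$, and recall that $K\omega_K\le\omega$.

If $\alpha=\infty$, use groups of size $\lfloor\alpha'd\rfloor$ to obtain $\limsup K\omega_K/\omega\le\varphi(\alpha')$. Let $\alpha'\to\infty$. □

*Proof of Corollary 1.* Denote the entropy in the statement by $H_K$. It is nonincreasing in $K$ by exchangeability. Conditioning on $Y$ and applying Lemmas 3, 5 and 6 gives $\liminf H_K\ge\Psi(D(\alpha,\lambda))$. Letting $\lambda\to0$ proves the lower bound.

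For the upper bound, fix $0<\varepsilon<\alpha$ and put $L=\lfloor\varepsilon d\rfloor$. Split $A$ into its first $K-L$ entries $A'$ and its last $L$ entries $A''$. With $\mathcal I$ denoting mutual information,

$$L\,H_K\le H(A''|A',\mathcal C)\le L\,H(I_{K-L+1}|A',\mathcal C,Y)+\mathcal I(U;Y\mid A',\mathcal C,\rho).$$

The Gaussian channel bound and the proof of Theorem 1 show that the last term is at most

$$\tfrac\Lambda2\,\mathbb E\big[\rho^2\|U-\mathbb E[U|A',\mathcal C]\|^2\big]=\tfrac{\lambda d}2\big(D_\star(\alpha-\varepsilon,0)+o(1)\big).$$

Therefore

$$\limsup H_K\le\Psi(D(\alpha-\varepsilon,\lambda))+\frac{\lambda\,D_\star(\alpha-\varepsilon,0)}{2\varepsilon}.$$

Let $\lambda\to0$ and then $\varepsilon\to0$. □
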